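# Estimating Homogeneous Treatment Effects Faster than Root-n via Distributional Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal estimators of a homogeneous treatment effect make the outcome residual uncorrelated with the treatment residual. Hatt and Feuerriegel (2021) state that their estimator of this kind converges at rate $n^{-1/2}$ with variance $\sigma^2/\mathbb E[\mathrm{Var}(T\mid X)]$. We improve both the variance and the rate when the outcome error is independent of treatment and covariates and has an unknown law. First, we replace $\sigma^2$ by the inverse Fisher information of the error. Only one of two Donsker classes has to be correct, and no nuisance rate is assumed. Second, we determine the minimax rate over nuisance classes with given entropy exponents, up to logarithms, for every log-concave error law and for errors with power-law edges. One estimator attains all these rates without knowing the error law. With uniform errors, a Lipschitz outcome function of one variable, and a propensity score restricted only by overlap, it converges at rate $n^{-3/4}$ up to logarithms. It can beat $n^{-1/2}$ even when neither class is Donsker.

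## 1. Introduction

Decisions in medicine and economics often rest on treatment effects estimated without randomization. The usual substitute for randomization is unconfoundedness: given the covariates $X$, the treatment $T$ is independent of the potential outcomes. Estimation then involves two nuisance functions, the untreated outcome regression $f$ and the propensity score $\pi$.

Hatt and Feuerriegel (2021) turn unconfoundedness into an orthogonality constraint on residuals and build the estimator DONUT around it. Their Proposition 1 has three conditions: (i) the nuisance estimates converge at rate $o_p(n^{-1/2})$ and at least one limit is correct; (ii) the effect $\psi$ is homogeneous; (iii) the estimates lie in Donsker classes. Its conclusion is

$$\sqrt n(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,\sigma^2/v),\qquad v=\mathbb E[\mathrm{Var}(T\mid X)],$$

where $\sigma^2$ is the variance of the outcome error. Later work has weakened the nuisance conditions considerably. Because it restricts only conditional means, it cannot go below the rate $n^{-1/2}$.

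A vanishing covariance is only one consequence of conditional independence. In this paper, we impose orthogonality on nonlinear transformations of the residual and let the data choose the transformation. Our **contributions** are as follows.

1. We obtain the limiting variance $1/(Iv)$, where $I$ is the Fisher information of the error, whenever either nuisance class is correct. This is smaller than $\sigma^2/v$ for every non-Gaussian error law.
2. We prove a finite-sample risk bound that holds for every error law and can be polynomially smaller than $n^{-1/2}$.
3. We prove a matching lower bound. Together, the two bounds show how the error law and the complexities of the two classes determine the minimax rate.

## 2. Related Work

The residual-on-residual equation goes back to Robinson (1988) and Robins et al. (1992). Double machine learning bounds its bias by a product of nuisance errors (Chernozhukov et al., 2018). Inference with one inconsistent nuisance estimate is studied under further conditions by Dukes et al. (2024) and Bonvini et al. (2024).

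The closest work on general nuisance classes is Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026). For learners with approximation errors $a_f,a_\pi$ and stochastic errors $s_f,s_\pi$, it establishes the minimax rate

$$n^{-1/2}+a_fa_\pi+\min\{a_\pi s_f+s_\pi^2,\ a_fs_\pi+s_f^2\}$$

under a conditional mean restriction. We borrow two devices from this work. One is a free weight vector that balances the outcome class while staying near a propensity fit (Gu et al., 2026; Gu, 2026; see also Hirshberg and Wager, 2021). The other is the cross-sample calibration of Gu (2026). Like Hu and Simchi-Levi, we prove lower bounds by hiding one function among many.

Adaptation to an error density with finite Fisher information is classical when $f$ is smooth (Cuzick, 1992; Schick, 1993; Bhattacharya and Zhao, 1997). Newey (1988) achieves it in regression through a growing set of moment conditions. Theorem 1 allows either $f$ or $\pi$ to be unrestricted, without knowing which.

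Irregular errors are known to allow faster rates in other problems. Compton and Valiant (2025), Wang and Gao (2026), and Compton and Schramm (2026) adapt to such errors in location and linear models. Our use of interval counts and threshold tests follows Compton and Valiant and Pensia et al. (2023). Reiß and Selk (2017) estimate linear functionals of a Hölder boundary faster than root-n. These problems involve no unknown propensity score. Our main new steps are a pilot fit and a residual transformation that make balancing work for an arbitrary error law, together with a lower bound that depends on that law.

## 3. Problem Setup

We observe $n$ independent copies of $(X,T,Y)\in\mathbb R^d\times\{0,1\}\times\mathbb R$. Write $\pi(x)=\mathbb P(T=1\mid X=x)$.

**Assumption 1** (*Homogeneous effect and independent error.*) *We have $Y=Y(0)+\psi T$ and $Y(0)=f(X)+U$, where $U$ is independent of $(X,T)$.*

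Hatt and Feuerriegel take $U\sim\mathcal N(0,\sigma^2)$ in their variance calculation. We leave its law unknown, but independence is a real assumption. With only a zero conditional mean and a constant conditional variance, $\sigma^2/v$ is the efficiency bound (Chamberlain, 1992).

The next two assumptions are used for the rate results only. Fix $A\ge1$, $c_0\in(0,1/4]$, and $p,q\in(0,\infty]$.

**Assumption 2** (*Overlap and bounded effect.*) *We have $c_0\le\pi\le1-c_0$ and $|\psi|\le A$.*

**Assumption 3** (*Entropy.*) *The functions $f$ and $\pi$ belong to known classes. For every integer $m\ge1$, these classes have sup-norm nets $\mathcal N_m^f$ and $\mathcal N_m^\pi$ with at most $e^m$ elements and with radii $Am^{-1/p}$ and $Am^{-1/q}$.*

A Hölder ball of smoothness $d/p$ on $[0,1]^d$ has exponent $p$. An exponent below two implies the Donsker property. The exponent $\infty$ allows all measurable functions bounded by $A$. We take the propensity nets to be $[0,1]$-valued.

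Three quantities describe the error law. The Fisher information is $I=\int u'^2/u$ if $U$ has an absolutely continuous density $u$, and $I=\infty$ otherwise. With $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define

$$H(r)=\sup_{|t|\le r}\mathsf h(U,U+t),\qquad D(r)=\max_{\pm}\sup_y\Big\{\sqrt{\mathbb P(\pm U\le y+r)}-\sqrt{\mathbb P(\pm U\le y)}\Big\}.$$

Both functions are nondecreasing and subadditive, and $0<D(r)\le H(r)\le\sqrt2$ for $r>0$.

We split the sample into equal folds and discard leftovers. The empirical mean on fold $j$ is $P_j$, and its $L^2$ norm is $\|\cdot\|_{P_j}$. The population versions are $P$ and $\|\cdot\|$; they treat fitted objects as fixed.

## 4. Distributional Orthogonality for Estimating Treatment Effects

### 4.1 Unconfoundedness as a Family of Constraints

For every bounded function $s$ and every fixed function $\hat f$,

$$\mathbb E\big[(T-\pi(X))\,s(Y-\psi T-\hat f(X))\big]=0. \tag{1}$$

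DONUT uses the analogous equation with $s(y)=y$. We choose $\hat f$ and $s$ so that (1) is as sensitive to $\psi$ as possible, and then remove the bias caused by the unknown $\pi$.

### 4.2 Proposed Estimator

Use three folds. The constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order, depending only on $(p,q,A,c_0)$.

Put $\eta_m=2Am^{-1/p}$. Let $\Theta_m$ consist of the functions $\theta(x,t)=at+h(x)$, where $h\in\mathcal N_m^f$ and $a\in[-A,A]$ is a multiple of $Am^{-1/p}$. Some $\theta_m\in\Theta_m$ is uniformly within $\eta_m$ of $\theta_0(x,t)=\psi t+f(x)$.

**Step 1: Pilot fit.** For each power of two $m\in[\log n,n]$, put $\zeta_m=C_1\sqrt{m/n}$. Choose $\theta\in\Theta_m$ such that

$$\sqrt{P_1(Z\le y-2\eta_m)P_1(E)}-3\zeta_m\le\sqrt{P_1(Z\le y,E)}\le\sqrt{P_1(Z\le y+2\eta_m)P_1(E)}+3\zeta_m. \tag{2}$$

This is required for both signs in $Z=\pm(Y-\theta)$, all $y$, and all events $E=\{\theta'-\theta\in J\}$ with $\theta'\in\Theta_m$ and $J$ an interval. Define

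$$\gamma_m=\max_{\pm,\,y}\Big\{\sqrt{P_1(Z\le y+9\eta_m)}-\sqrt{P_1(Z\le y)}\Big\}.$$

Let $\hat m$ be the largest $m$ with $\gamma_m\ge C_2\zeta_m$. At this level, write $\eta,\zeta,\gamma$ without subscripts, write the fit as $\hat\theta=\hat at+\hat f(x)$, and let $y_*$ be a maximizing $y$. If the maximizing sign is negative, negate the outcomes, their nets and the fit, and negate the final answer. We may therefore take $Z=Y-\hat\theta$. Set

$$r=9\eta,\qquad \nu=\sqrt{P_1(Z\le y_*+r)},\qquad \mathcal A=[\hat a-r,\hat a+r].$$

**Step 2: Transformation.** Let $y_\circ$ be the largest of the points $y_*-11rj$, $j=1,2,\dots$, for which

$$\sqrt{P_1(Z\le y_\circ+11r)}-\sqrt{P_1(Z\le y_\circ)}\le c_0^2\gamma/100.$$

Let $s$ rise linearly from 0 to 1 on $[y_\circ+r,y_\circ+8r]$ and fall linearly from 1 to 0 on $[y_*-3r,y_*+4r]$. It equals one between these two ramps and zero outside them. Put $S_a=s(Y-aT-\hat f(X))$.

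**Step 3: Orthogonalization.** Let $m_\pi$ be the largest power of two not exceeding $n^{q/(q+2)}$.

*Case $\hat m\le m_\pi$.* For fixed $x$, define

$$\phi_\theta(x)=P_2\,s\big(Y-\theta(X,T)+\theta(x,0)-\hat f(x)\big).$$

Let $\hat\pi$ be the least squares fit of $T$ over $\mathcal N^\pi_{m_\pi}$ on fold 3. Choose a vector $\tilde\pi$ on fold 3 with entries in $[c_0,1-c_0]$ such that $w=T-\tilde\pi$ satisfies

$$\|\tilde\pi-\hat\pi\|_{P_3}\le C_3\sqrt{\frac{m_\pi}n},\qquad |P_3w|\le C_3\sqrt{\frac{\log n}n},\qquad |P_3w\phi|\le C_3\sqrt{\frac kn}\,\|\phi\|_{P_3}. \tag{3}$$

The last constraint is imposed for every power of two $k\in[\hat m,m_\pi]$ and for all $\phi=\phi_\theta-P_3\phi_\theta$ and $\phi=\phi_\theta-\phi_{\theta'}$ with $\theta\in\Theta_k$, $\theta'\in\Theta_{k/2}$. Let $\hat\psi$ minimize $|P_3wS_a|$ over $a\in\mathcal A$.

*Case $\hat m>m_\pi$.* Put $\Phi_1=\{1\}\cup\mathcal N_1^\pi$ and $\Phi_k=\mathcal N_k^\pi-\mathcal N_{k/2}^\pi$ for $k=2,4,\dots,\hat m$. For each $a$ in a grid of $\mathcal A$ with mesh $r/n$, choose a $[0,1]$-valued vector $b_a$ on fold 3 of least empirical variance subject to

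$$|P_2S_a\phi-P_3b_a\phi|\le C_3\nu\|\phi\|_\infty\sqrt{\frac{k+\log n}n}\qquad\text{for all these }k\text{ and all }\phi\in\Phi_k, \tag{4}$$

including $k=1$. Let $\hat\psi$ minimize $|P_2S_aT-P_3b_aT|$ over the grid.

Finally, clip $\hat\psi$ to $[-A,A]$. If any required choice does not exist, return zero.

### 4.3 Intuition: Why the Rate Improves

The following heuristic explains the results. A net with $e^m$ elements can be searched successfully as long as $nD(m^{-1/p})^2\gtrsim m$. A sharp edge in the error law makes $D$ large, and so allows a finer net. The remaining pilot error blurs the edge at scale $m^{-1/p}$. The blurred edge still locates $\psi$ to within $m^{-1/p}/\sqrt m$.

Confounding can hide at any finer level $k\ge m$. There it moves the outcome by $k^{-1/p}$. It moves the propensity score by at most $k^{-1/q}$, and it is detected if that movement exceeds $\sqrt{k/n}$. The bias is the product of the two movements. This suggests the rate

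$$\mathcal R_n(m)=m^{-1/p-1/2}+\max_{m\le k\le n}k^{-1/p}\min\Big\{k^{-1/q},\sqrt{k/n}\Big\}. \tag{5}$$

### 4.4 Theoretical Results

We begin with the counterpart of Proposition 1 of Hatt and Feuerriegel. It concerns a variant $\tilde\psi$, defined in Appendix A, which selects a smooth transformation in (1) by its estimated variance and imbalance.

**Theorem 1** (*Limit distribution.*) *Suppose Assumption 1 holds and*

1. *$\mathbb EU=0$, $\mathbb EU^2=\sigma^2<\infty$, $\mathbb Ef(X)^2<\infty$, and $v>0$;*
2. *$\mathcal H_f$ and $\mathcal H_\pi$ are known, countable, uniformly bounded $\mathbb P$-Donsker classes;*
3. *$f$ lies in the $L^2$ closure of $\mathcal H_f$, or $\pi$ lies in the $L^2$ closure of $\mathcal H_\pi$.*

*Then*

$$\sqrt n(\tilde\psi-\psi)\xrightarrow{d}\mathcal N\Big(0,\frac1{I\,\mathbb E[\mathrm{Var}(T\mid X)]}\Big).$$

*If $I=\infty$, this means $\tilde\psi-\psi=o_p(n^{-1/2})$.*

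Condition 3 follows from the convergence condition of Hatt and Feuerriegel but involves no rate. Condition 2 adds boundedness to their Donsker condition; countability only avoids measurability questions. By the Cramér–Rao inequality, $1/I\le\sigma^2$, with equality only for Gaussian errors. For Laplace errors, the variance is halved.

The next two theorems are our main results.

**Theorem 2** (*Upper bound.*) *Suppose Assumptions 1–3 hold, with any error law. For $n\ge3$ and every integer $1\le m\le n$ with $nD(m^{-1/p})^2\ge m$,*

$$\mathbb E|\hat\psi-\psi|\le C(\log n)^C\,\mathcal R_n(m),$$

*where $C$ depends only on $(p,q,A,c_0)$.*

The estimator knows neither $m$ nor the error law. The error needs no density and no moments.

**Theorem 3** (*Lower bound.*) *For each $p,q$, there are two classes satisfying Assumption 3 with the following property. Let $X$ be uniform on $[0,1]$. Let $U$ have a finite second moment and a density $u$ with $\int u^{1+\beta}<\infty$ for some $\beta>0$. For all large $n$ and every integer $1\le m\le n$ with $nH(m^{-1/p})^2\le2m$,*

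$$\inf_{\check\psi}\ \sup_{\psi,f,\pi}\mathbb E|\check\psi-\psi|\ge c(\log n)^{-C}\,\mathcal R_n(m).$$

*The supremum is over Assumptions 1–3 with this error law, which $\check\psi$ may know. The constants $c,C>0$ do not depend on $n$ or $m$.*

Call the largest minimax risk over classes satisfying Assumption 3 the *minimax rate*. Say that $U$ has *index* $\kappa\in(0,2]$ if it meets the conditions of Theorem 3 and $D(r)^2\asymp H(r)^2\asymp r^\kappa$ as $r\to0$.

**Corollary** (*Minimax rate.*) *Up to powers of $\log n$, the following are the minimax rates, and $\hat\psi$ attains them.*

*(a) If $U$ has a log-concave density, the rate is $\mathcal R_n(m_n)$, where $m_n$ is the largest integer $m\le n$ with $nD(m^{-1/p})^2\ge m$.*

*(b) If $U$ has index $\kappa$ and $p<\infty$, the rate is $n^{-\rho}$, where*

$$\rho=\begin{cases}\dfrac{1+p/\max(q,2)}{\kappa+p},& q\kappa\le2p,\\[3mm] \min\Big\{\dfrac{2+\min(p,\kappa)}{2(\kappa+p)},\ \dfrac{1+q/p}{2+q}\Big\},& q\kappa>2p.\end{cases}$$

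*For $q=\infty$, the last fraction is $1/p$.*

*Remark.* (Scope.) Optimality is over the worst classes with the given entropy, and a particular class may allow a faster rate. The modulus $D$ detects edges of the error law but can miss interior jumps, so we do not claim optimality for every law. Theorem 1 is a statement about each fixed distribution, whereas Theorem 2 is uniform.

## 5. Examples

Laws with finite variance and finite Fisher information have index 2. Uniform and exponential laws have index 1. A gamma law with shape $\kappa<2$ has index $\kappa$. The table lists the resulting exponents $\rho$.

| $p$ | $q$ | $\kappa=2$ | $\kappa=1$ | $\kappa=1/2$ |
|---|---|---|---|---|
| 1 | ∞ | 1/2 | 3/4 | 5/6 |
| 3/2 | ∞ | 1/2 | 3/5 | 5/8 |
| 3/2 | 1 | 1/2 | 7/10 | 7/8 |
| 5/2 | 5/2 | 4/9 | 4/7 | 2/3 |

The first row beats root-n with no propensity model. The middle rows show that, for irregular errors, a propensity model can improve the rate even when the outcome class is Donsker. The last row covers Hölder balls of smoothness 2 in five variables. Neither class is Donsker under a uniform design, yet uniform errors give the rate $n^{-4/7}$.

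## 6. Conclusion

With independent errors, the usual orthogonality constraint discards information unless the errors are Gaussian. Constraints on a transformed residual recover it. They lower the asymptotic variance for regular errors and improve the rate for errors with sharp edges. Our estimators search over exponentially large nets or entire classes, and we make no claim of computational efficiency. Tractable versions and the exact logarithmic factors remain open.

## References

- Bhattacharya, P. K. and Zhao, P.-L. (1997). Semiparametric inference in a partial linear model. *Ann. Statist.* 25.
- Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
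- Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
- Cuzick, J. (1992). Efficient estimates in semiparametric additive regression models with unknown error distribution. *Ann. Statist.* 20.
- Dukes, O., Vansteelandt, S. and Whitney, D. (2024). On doubly robust inference for double machine learning in semiparametric regression. *JMLR* 25.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
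- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- Hatt, T. and Feuerriegel, S. (2021). Estimating average treatment effects via orthogonal regularization. arXiv:2101.08490.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Huber, P. J. (1981). *Robust Statistics.* Wiley.
- Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* 38.
- Pensia, A., Jog, V. and Loh, P.-L. (2023). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory.*
- Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23.
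- Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics* 48.
- Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.
- Schick, A. (1993). On efficient estimation in regression models. *Ann. Statist.* 21.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

## A. Proof of Theorem 1

### A.1 Preliminaries

Let $\xi_i$ be independent random signs. A countable, uniformly bounded Donsker class has compact $L^2$ closure and satisfies

$$\mathbb E\sup_h\Big|\sum_{i\le N}\xi_ih(X_i)\Big|\le C\sqrt N,\qquad \mathbb E\sup_{\|h-h'\|\le\delta_N}\Big|\sum_{i\le N}\xi_i(h-h')(X_i)\Big|=o(\sqrt N) \tag{6}$$

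whenever $\delta_N\to0$ (van der Vaart and Wellner, 1996, Section 2.3). We combine (6) with the standard symmetrization and contraction inequalities. A function in the closure is an almost sure limit of members, so it may be treated as a member in the sample suprema and infima below.

Let $\mathcal T$ be the real trigonometric polynomials with rational frequencies and coefficients. Huber (1981, Chapter 4, Theorem 4.2) shows that $I=\sup(\mathbb E\tau'(U))^2/\mathbb E\tau(U)^2$ over compactly supported $C^1$ functions with $\mathbb E\tau(U)^2>0$. Periodic extension with a long period, followed by Fejér approximation, gives

$$\inf_{\tau\in\mathcal T}\frac{\|\tau(U)\|+|\mathbb E\tau(U)|}{|\mathbb E\tau'(U)|}=I^{-1/2}. \tag{7}$$

The second term in the numerator is made arbitrarily small by subtracting a rational constant near the mean.

Put $\tau^*=-u'/(Iu)$ if $I<\infty$, and $\tau^*=0$ otherwise. Then $\mathbb E\tau^*(U)=0$ and $\|\tau^*(U)\|^2=1/I$. Integration by parts gives

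$$\mathbb E[\tau(U+z)\tau^*(U)]=\mathbb E[\tau'(U+z)]/I. \tag{8}$$

Define $\varphi^*=(T-\pi)\tau^*(U)/v$. It has mean zero and variance $1/(Iv)$.

### A.2 Pilot and choice of branch

Use seven folds. Least squares problems are solved to within $1/n$, and undefined outputs are set to zero.

Fit $\hat\pi\in\mathcal H_\pi$ by least squares on fold 1. Take the *propensity branch* if $\sup_B|P_1(T-\hat\pi)1_B(X)|\le1/\log n$, where $B$ ranges over lower orthants. Otherwise take the *outcome branch*.

If $\pi$ is in the closure of $\mathcal H_\pi$, then (6) gives $\|\hat\pi-\pi\|+\|\hat\pi-\pi\|_{P_1}=O_p(n^{-1/4})$. The test statistic is then $O_p(n^{-1/4})$. If $\pi$ is not in the closure, the continuous function $h\mapsto\sup_B|P(\pi-h)1_B|$ has a positive minimum there, by compactness. The products $(T-h)1_B$ form a Glivenko–Cantelli class, so the statistic stays away from zero. Hence the selected branch has a correct class with probability tending to one.

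In the propensity branch, let $a_0=P_1(T-\hat\pi)Y/P_1(T-\hat\pi)T$. Cauchy–Schwarz gives $a_0-\psi=O_p(n^{-1/4})$.

In the outcome branch, let $(a_0,\hat f)$ minimize $P_1(Y-aT-h)^2$ over $\mathbb R\times\mathcal H_f$. Boundedness of the class gives $a_0=O_p(1)$. Write $|U|=\int_0^\infty1\{|U|>t\}\,dt$ and condition on the errors. Symmetrization and (6) give

$$\mathbb E\sup_h|P_1Uh|\le\frac Cn\int_0^\infty\min\Big\{\sqrt{n\mathbb P(|U|>t)},\,n\mathbb P(|U|>t)\Big\}dt\le\frac{C\log n}{\sqrt n}.$$

The least squares inequality and (6) now yield $\|(a_0-\psi)T+\hat f-f\|^2=O_p(n^{-1/2}\log n)$. This squared norm is at least $v(a_0-\psi)^2$.

In both branches, therefore, $a_0$ and the fitted nuisance function $\hat h\in\mathcal H$ have error $O_p(n^{-1/5})$. Put

$$\mathcal G=\{h-\hat h:\ h\in\mathcal H,\ \|h-\hat h\|_{P_1}<1/\log n\}.$$

With probability tending to one, the true error of $\hat h$ is an almost sure limit of members of $\mathcal G$, and all members have norm at most $2/\log n$.

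We construct an update $a\mapsto a^+$ from three fresh folds, labelled 2, 3 and 4, with this property: if $a-\psi=O_p(n^{-\omega})$ and $\omega\ge1/5$, then

$$a^+-\psi=P_4\varphi^*+o_p(n^{-1/2})+O_p(n^{-\omega-1/6}). \tag{9}$$

Apply the update twice, the second time with folds 5–7. Since $1/5+2/6>1/2$, the result is $\psi+P_7\varphi^*+o_p(n^{-1/2})$. Define $\tilde\psi$ as the average over the seven cyclic relabellings of the folds. The theorem then follows from the central limit theorem. It remains to construct the update.

### A.3 Update in the propensity branch

Enumerate the functions $s(y,x)=\tau(y-h(x))$, where $\tau\in\mathcal T$ and $h$ is a rational step function on finitely many dyadic cubes. The candidates are those among the first $\lfloor\log n\rfloor$ with $\|\tau\|_{C^2}\le\log n$.

Let $S$ and $\dot S$ be $s$ and $\partial_ys$ evaluated at $(Y-aT,X)$. Define

$$\hat\sigma_s=\|(T-\hat\pi)S\|_{P_2},\qquad \hat J_s=P_2T(1-\hat\pi)\dot S,$$

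$$\Lambda_s=\min_b\Big\{\|b\|_{P_3}+\sqrt n\sup_{\phi\in\mathcal G}|P_2S\phi-P_3b\phi|\Big\},$$

where $b$ is a real vector on fold 3. Select $s$ to minimize $(\hat\sigma_s+\Lambda_s)/|\hat J_s|$ subject to $|\hat J_s|\ge1/\log n$. With its minimizing $b$, set

$$a^+=a+\frac{P_4(T-\hat\pi)S-P_3b(T-\hat\pi)}{\hat J_s}.$$

Let $J_s=P[\pi(1-\pi)\partial_ys(Y(0),X)]$, $\sigma_s=\|(T-\pi)s(Y(0),X)\|$, and $\varphi_s=(T-\pi)s(Y(0),X)/J_s$. By (8),

$$\|\varphi_s-\varphi^*\|^2=\sigma_s^2/J_s^2-1/(Iv). \tag{10}$$

The pilot rates, Chebyshev's inequality and a union bound show that $\hat J_s-J_s$ and $\hat\sigma_s^2-\sigma_s^2$ are $O_p(n^{-1/5}\log^Cn)$, uniformly over candidates.

For fixed $s$, try $b=\mathbb E[S\mid X]$. The second part of (6) gives $\Lambda_s\le\|\mathbb E[s(Y(0),X)\mid X]\|+o_p(1)$. Take $\tau$ near the infimum in (7) and $h$ near $f$ in $L^2$. This shows that the minimized criterion is at most $(Iv)^{-1/2}+o_p(1)$. By (10), its first summand alone is at least $(Iv)^{-1/2}-o_p(1)$. The selected $s$ thus satisfies

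$$\Lambda_s/|\hat J_s|=o_p(1),\qquad\|\varphi_s-\varphi^*\|=o_p(1).$$

With $\Delta=\pi-\hat\pi$, the numerator of the update equals

$$P_4(T-\pi)S+(P_4-P_2)S\Delta+(P_2S\Delta-P_3b\Delta)-P_3b(T-\pi).$$

The second term is $O_p(n^{-7/10}\log^Cn)$, uniformly over candidates. The third is at most $\Lambda_s/\sqrt n$ in absolute value. The fourth is $O_p(\Lambda_s/\sqrt n)$, because $s$ and $b$ use only the covariates of fold 3. By Taylor expansion, the first is

$$J_sP_4\varphi_s+(\psi-a)\{\hat J_s+O_p(n^{-1/5}\log^Cn)\}.$$

The selection does not use fold 4, so $P_4(\varphi_s-\varphi^*)=o_p(n^{-1/2})$. This proves (9).

### A.4 Update in the outcome branch

Enumerate $\mathcal T$ and restrict to candidates as before. Write $\tau(y)=\sum_jc_je^{it_jy}$, and let $S,\dot S$ be $\tau,\tau'$ evaluated at $Y-aT-\hat f(X)$. Let $\bar\pi$ be a universally $L^2$-consistent estimate of $\pi$ from fold 1 (Stone, 1977). Define $\hat\sigma_\tau=\|S\|_{P_2}$, $\hat J_\tau=P_2\dot S$, and

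$$\Lambda_\tau=\min_{\|w\|_\infty\le2}\Big\{|\hat J_\tau|\,\|w-(T-\bar\pi)\|_{P_4}+\sqrt n\sum_j|c_j|\sup_{\phi\in\mathcal G}|P_4we^{it_j\phi}|\Big\}.$$

Select $\tau$ by the same rule, and set $a^+=a+P_4wS/(\hat J_\tau P_4wT)$.

For fixed $\tau$, try $w=T-\pi-P_4(T-\pi)$. Then

$$P_4we^{it\phi}=P_4(T-\pi)(e^{it\phi}-1)-P_4(T-\pi)\,P_4(e^{it\phi}-1),$$

which is $o_p(n^{-1/2})$ uniformly over $\mathcal G$, by (6). Hence $\Lambda_\tau=o_p(1)$.

With $J_\tau=\mathbb E\tau'(U)$, identity (8) gives $\|\tau(U)/J_\tau-\tau^*(U)\|^2=\|\tau(U)\|^2/J_\tau^2-1/I$. The estimates $\hat J_\tau$ and $\hat\sigma_\tau^2$ have the same uniform accuracy as in A.3. The argument following (10) therefore shows that the selected $\tau$ and $w$ satisfy

$$\Lambda_\tau/|\hat J_\tau|=o_p(1),\qquad\|\tau(U)/\hat J_\tau-\tau^*(U)\|=o_p(1),\qquad\|w-(T-\pi)\|_{P_4}=o_p(1).$$

In particular, $P_4wT\to v$ in probability.

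Condition on everything except the errors in fold 4. This fixes $\tau$ and $w$. With $g=f-\hat f$, Taylor expansion gives

$$P_4wS=P_4w\tau(U+g)+(\psi-a)\{\hat J_\tau P_4wT+O_p(n^{-1/5}\log^Cn)\}.$$

The conditional mean of the first term is $\sum_jc_j\,\mathbb E[e^{it_jU}]\,P_4we^{it_jg}$, which is at most $\Lambda_\tau/\sqrt n$ in absolute value. The conditional variance of $P_4\{w\tau(U+g)/\hat J_\tau-(T-\pi)\tau^*(U)\}$ is at most

$$\frac Cn\Big\{\|g\|_{P_4}^2\log^4n+\|\tau(U)/\hat J_\tau-\tau^*(U)\|^2+\|w-(T-\pi)\|_{P_4}^2/I\Big\}=o_p(1/n).$$

This proves (9) in the second branch. ∎

## B. Proof of Theorem 2

Constants depend only on $(p,q,A,c_0)$, and we may assume that $n$ is large. All concentration statements hold outside events of total probability $O(n^{-1-1/p})$. These events contribute negligibly to the risk, since $|\hat\psi-\psi|\le2A$ and $\mathcal R_n\ge n^{-1/p-1/2}$.

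The function $\mathcal R_n$ is nonincreasing, and

$$\mathcal R_n(m)\le(m'/m)^{1/p+1/q+1/2}\,\mathcal R_n(m')\qquad(m\le m'\le n). \tag{11}$$

Write $m_0$ for the integer in the theorem. If $m_0\le C\log n$, clipping already proves the bound. Otherwise, by (11), it suffices to show

$$\hat m\ge cm_0\qquad\text{and}\qquad|\hat\psi-\psi|\le C(\log n)^{3/2}\mathcal R_n(\hat m).$$

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of events with shatter coefficient $\mathsf S$ and a fold of size $N$, it implies that, with probability at least $1-\delta$,

$$\sup_E\big|\sqrt{P_j(E)}-\sqrt{P(E)}\big|\le2\sqrt{\frac{\log\mathsf S(2N)+\log(8/\delta)}N}. \tag{12}$$

### B.1 The pilot

Let $F$ and $G$ be the distribution functions of $U$ and $Z$, and put $g=f-\hat f$.

**Lemma 1.** *We have $\hat m\ge cm_0$, $D(\eta)\le C\gamma$, $\psi\in\mathcal A$, and*

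$$\sup_y\big\|\sqrt{F(y-g(X))}-\sqrt{G(y)}\big\|\le C\gamma\sqrt{\log n}. \tag{13}$$

*Proof.* Fix any level $m$ and drop its subscript. The events $\{Y-\theta\in J,\ \theta'-\theta\in J'\}$ have shatter coefficient at most $|\Theta_m|^2(2n+1)^4\le e^{Cm}$. By (12), the square roots of their empirical and population probabilities differ by at most $\zeta$.

At $\theta=\theta_m$, the population version of (2) holds with no $\zeta$ term. Indeed, $U$ is independent of $E$, so

$$P(Z\le y,E)\le F(y+\eta)P(E)\le P(Z\le y+2\eta)P(E).$$

The lower bound and the other sign are analogous. Hence (2) is feasible, and every solution $\theta$ satisfies its population version with $6\zeta$ in place of $3\zeta$.

Put $V=\theta_0-\theta$, so that $Z=U+V$. The event $E=\{\theta_m-\theta\le z+\eta\}$ contains $\{V\le z\}$ and is contained in $\{V\le z+2\eta\}$. Apply the population constraint to this event at $y+2\eta$, and to $\{\theta_m-\theta\ge z-\eta\}$ at $y-2\eta$. For all $y,z$, this gives

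$$\begin{aligned}\sqrt{P(V\le z)}\,\big(\sqrt{F(y-z)}-\sqrt{G(y+4\eta)}\big)&\le6\zeta,\\ \sqrt{P(V\ge z)}\,\big(\sqrt{G(y-4\eta)}-\sqrt{F(y-z)}\big)&\le6\zeta.\end{aligned} \tag{14}$$

Since $\sqrt{G(y)}=\|\sqrt{F(y-V)}\|$, the triangle inequality also gives

$$\sqrt{G(y+t)}-\sqrt{G(y)}\le D(t). \tag{15}$$

Both statements hold for the other sign as well. Taking $z$ to be a median of $V$ in (14), and using (15), we obtain

$$D(\eta_m)-19\zeta_m\le\gamma_m\le9D(\eta_m)+2\zeta_m. \tag{16}$$

For $m\le m_0$, we have $D(\eta_m)\ge\sqrt{m_0/n}$. Every level below a small constant multiple of $m_0$ therefore passes the selection rule, and $\hat m\ge cm_0$. At the selected level, (16) gives $(C_2-2)\zeta/9\le D(\eta)\le C\gamma$.

Let $z\le z'$ be quantiles of $V$ of orders $c_0/4$ and $1-c_0/4$. By (14),

$$\sqrt{F(y-z)}-\sqrt{F(y+8\eta-z')}\le24\zeta/\sqrt{c_0}.$$

If $z'-z\ge9\eta$, this and its counterpart for the other sign imply $D(\eta)\le24\zeta/\sqrt{c_0}$. That is impossible for large $C_2$, so $z'-z<r$.

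Now $V=g(X)+(\psi-\hat a)T$. If $|\psi-\hat a|>r$, then for every $x$ at least one treatment value puts $V$ outside $[z,z']$. This has probability at least $c_0$, whereas $P(V\notin[z,z'])\le c_0/2$. Thus $\psi\in\mathcal A$.

Finally, evaluate (14) at $z=V$. The variables $P(V\le z)|_{z=V}$ and $P(V\ge z)|_{z=V}$ stochastically dominate a uniform variable. Also, $\int_0^1\min(1,36\zeta^2/t)\,dt\le C\zeta^2\log n$. Together with (15), this gives

$$\big\|\sqrt{F(y-V)}-\sqrt{G(y)}\big\|\le C\zeta\sqrt{\log n}+D(4\eta).$$

Replacing $V$ by $g(X)$ costs at most $D(r)\le C\gamma$. ∎

### B.2 The transformation

From now on, condition on fold 1 and write $m=\hat m$. We have

$$\nu\ge\gamma\ge C_1C_2\sqrt{m/n},\qquad m\ge\log n. \tag{17}$$

Let $\mathcal B$ be the set of points within $2r$ of either ramp. Define

$$\mu(x)=\mathbb Es(U+g(x)),\qquad \alpha_a(x)=\mathbb E[S_a\mid X=x],\qquad e(x)=\sqrt{F(y_*+6r-g(x))}.$$

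**Lemma 2.** *The following hold. Norm bounds are valid in both $\|\cdot\|$ and $\|\cdot\|_{P_3}$.*

1. *We have $\|e\|\le C\nu$ and $\mathbb P(U+g(x)\in\mathcal B)\le C\gamma e(x)$. For $a\in\mathcal A$, $\alpha_a\le e^2$.*
2. *There is a constant $\bar\mu$ with $\|\alpha_a-\bar\mu\|\le C\gamma\nu\sqrt{\log n}$ for all $a\in\mathcal A$. This includes $\alpha_\psi=\mu$.*
3. *On $\mathcal A$, the function $\Gamma(a)=P(T-\pi)S_a$ increases with slope at least $c\gamma\nu/r$. So does $P_3(T-\tilde\pi)S_a$, for every vector $\tilde\pi$ with entries in $[c_0,1-c_0]$.*

*Proof.* Put $Z_0=U+g(X)$. Then $|Z_0-Z|\le r$. For $a\in\mathcal A$, the argument of $S_a$ is within $r$ of $Z$ and within $2r$ of $Z_0$.

(1) We have $S_a\le1\{Z_0\le y_*+6r\}$, so $\alpha_a\le e^2$. By (15), $\|e\|^2\le G(y_*+7r)\le C\nu^2$. Bernstein's inequality and (17) give the empirical bound. The set $\mathcal B$ is covered by two intervals $(y_1,y_2]$ of length $12r$ with $y_2\le y_*+6r$. For each,

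$$F(y_2-g(x))-F(y_1-g(x))\le2D(12r)e(x).$$

(2) Each block skipped in Step 2 lowers the square root of the empirical distribution function by more than $c_0^2\gamma/100$. Hence $y_*-y_\circ\le Cr\nu/\gamma$. The function $s$ is an average of indicators of intervals $(y_1,y_2]$ with $y_2\le y_*+4r$ and $y_2-y_1\le Cr\nu/\gamma$.

For such an interval, put $A_i=\sqrt{F(y_i-g(x))}$, $B_i=\sqrt{G(y_i)}$, and $h_i=A_i-B_i$. Subadditivity gives $0\le A_2-A_1\le D(y_2-y_1)\le C\nu$, and $B_i\le C\nu$. Moreover,

$$(A_2^2-A_1^2)-(B_2^2-B_1^2)=(A_2-A_1)(h_1+h_2)+(B_1+B_2)(h_2-h_1).$$

This is at most $C\nu(|h_1|+|h_2|)$ in absolute value. Average over the intervals and put $\bar\mu=Ps(Z)$. By (13),

$$\|\mu-\bar\mu\|\le C\gamma\nu\sqrt{\log n},\qquad\|\mu-\bar\mu\|_\infty\le C\nu.$$

Bernstein's inequality transfers the first bound to fold 3. Finally,

$$|s(z+t)-s(z)|\le\frac{|t|}{7r}1\{z\in\mathcal B\}\qquad(|t|\le2r). \tag{18}$$

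With part 1, this gives $|\alpha_a-\mu|\le C\gamma e$.

(3) Let $E_*=\{T=1,\ y_*-r<Z_0\le y_*+2r\}$ and $E_\circ=\{y_\circ<Z\le y_\circ+11r\}$. Given $X$, the variables $Z_0$ and $T$ are independent. For large $C_2$, therefore,

$$P(E_*)\ge c_0P(y_*<Z\le y_*+r)\ge c_0(\gamma-2\zeta)(\nu-\zeta)\ge c_0\gamma\nu/2,$$

$$P(E_\circ)\le2(c_0^2\gamma/100+2\zeta)(\nu+\zeta)\le0.03\,c_0^2\gamma\nu.$$

By Chernoff's inequality and (17), both bounds hold for $P_3$ up to a factor of two.

On $E_*$, the argument of $S_a$ stays on the falling ramp for all $a\in\mathcal A$. Off $E_\circ$, it avoids the interior of the rising ramp. For untreated subjects, $S_a$ does not depend on $a$. Thus, for $a<a'$ in $\mathcal A$,

$$(T-\tilde\pi)(S_{a'}-S_a)\ge\frac{a'-a}{7r}\big(c_01_{E_*}-1_{E_\circ}\big).$$

Averaging proves both slope bounds. ∎

### B.3 The case $m\le m_\pi$

*Feasibility.* Condition on fold 2 and the covariates of fold 3. Level $k$ involves at most $e^{Ck}$ functions, and $k\ge\log n$. By Hoeffding's inequality, $w=T-\pi$ satisfies the last two constraints in (3). If $\pi'$ is the net point nearest to $\pi$, the least squares inequality and Hoeffding's inequality give

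$$\|\hat\pi-\pi\|_{P_3}^2\le\|\pi'-\pi\|_{P_3}^2+C\sqrt{m_\pi/n}\,\|\hat\pi-\pi'\|_{P_3}.$$

Since $m_\pi^{-1/q}\le C\sqrt{m_\pi/n}$, the first constraint holds too. So (3) is feasible, and every solution has $\|\tilde\pi-\pi\|_{P_3}\le C\sqrt{m_\pi/n}$.

*Approximation of $\mu$.* Note that $\phi_{\theta_0}(x)=P_2s(U+g(x))$. Apply (12) to intervals for $U$ on fold 2. Simultaneously for all $x$,

$$|\phi_{\theta_0}(x)-\mu(x)|\le Ce(x)\sqrt{\frac{\log n}n}+\frac{C\log n}n,\qquad P_2(U+g(x)\in\mathcal B)\le C\gamma e(x)+\frac{C\log n}n.$$

Replacing $\theta_0$ by $\theta_k$ moves the argument of $s$ by at most $2\eta_k$. By (17) and (18), for $k\ge m$,

$$\|\phi_{\theta_0}-\mu\|_{P_3}\le C\nu\sqrt{\frac{\log n}n},\qquad\|\phi_{\theta_k}-\phi_{\theta_0}\|_{P_3}\le C\frac{\gamma\nu}r\eta_k. \tag{19}$$

*The equation at $\psi$.* Write

$$S_\psi=(S_\psi-\mu)+(\mu-\phi_{\theta_0})+\phi_{\theta_m}+\sum_{k=2m,4m,\dots,m_\pi}(\phi_{\theta_k}-\phi_{\theta_{k/2}})+(\phi_{\theta_0}-\phi_{\theta_{m_\pi}}).$$

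We bound the contribution of each term to $|P_3wS_\psi|$.

- The weights do not use the errors in fold 3. Conditional Bernstein and Lemma 2(1) bound the first contribution by $C\nu\sqrt{\log n/n}$. By (19), the second has the same bound.
- Split $\phi_{\theta_m}$ into its empirical mean, which is at most $C\nu$, and its centered part. Then (3), (19) and Lemma 2(2) give the bound $C\nu\sqrt{\log n/n}+C\gamma\nu\sqrt{m\log n/n}$.
- By (3) and (19), the summand at level $k$ contributes at most $C(\gamma\nu/r)\eta_k\sqrt{k/n}$.
- For the last term, write $w=(T-\pi)+(\pi-\tilde\pi)$. Hoeffding's inequality and Cauchy–Schwarz give the preceding bound with $k=m_\pi$.

The minimizer satisfies $|P_3wS_{\hat\psi}|\le|P_3wS_\psi|$. Divide by the slope in Lemma 2(3) and use $\gamma\sqrt n\ge\sqrt m$ to obtain

$$|\hat\psi-\psi|\le C\log n\Big\{\frac r{\sqrt m}+\max_{m\le k\le m_\pi}\eta_k\sqrt{k/n}\Big\}\le C\log n\,\mathcal R_n(m).$$

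The last step uses $\sqrt{k/n}\le k^{-1/q}$ for $k\le m_\pi$.

### B.4 The case $m>m_\pi$

All statements below hold simultaneously over the $O(n)$ grid points. The variables $S_a\phi$ and $\alpha_a\phi$ have the same mean. Their second moments are at most $C\nu^2\|\phi\|_\infty^2$, and $(k+\log n)/n\le\nu^2$. By Bernstein's inequality, the vector $\alpha_a(X_i)$ satisfies (4).

The empirical variance of $b_a$ is therefore at most that of $\alpha_a$. The constraint with $\phi=1$ shows that their means differ by at most $C\nu\sqrt{\log n/n}$. Lemma 2 gives

$$\|b_a-\alpha_a\|_{P_3}\le C\gamma\nu\sqrt{\log n},\qquad\|b_a\|_{P_3}^2\le P_3b_a\le C\nu^2.$$

Put $\hat\Gamma(a)=P_2S_aT-P_3b_aT$. Then

$$\hat\Gamma(a)-\Gamma(a)=(P_2-P)S_aT-(P_3-P)\alpha_a\pi-P_3b_a(T-\pi)+P_3(\alpha_a-b_a)\pi.$$

The first two terms are $O(\nu\sqrt{\log n/n})$ by Bernstein's inequality. So is the third, by Hoeffding's inequality, because $b_a$ uses only the covariates of fold 3.

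For the fourth term, telescope $\pi$ through its nearest net points at levels $1,2,4,\dots,m$. The remainder is at most $Am^{-1/q}$ in sup norm, and the level-$k$ increment is at most $Ck^{-1/q}$. Both $\alpha_a$ and $b_a$ satisfy (4), so

$$|P_3(\alpha_a-b_a)\pi|\le C\nu\sqrt{\frac{\log n}n}\sum_{k=1,2,4,\dots,m}k^{1/2-1/q}+C\gamma\nu\,m^{-1/q}\sqrt{\log n}.$$

By (17), we conclude that

$$|\hat\Gamma(a)-\Gamma(a)|\le C(\log n)^{3/2}\gamma\nu\,(m^{-1/2}+m^{-1/q}).$$

Now $\Gamma(\psi)=0$ by (1), and $\Gamma$ is $1/(7r)$-Lipschitz. Some grid point therefore has $|\Gamma(a)|\le1/n\le\gamma\nu/\sqrt m$. Lemma 2(3) yields

$$|\hat\psi-\psi|\le C(\log n)^{3/2}\,r\,(m^{-1/2}+m^{-1/q})\le C(\log n)^{3/2}\mathcal R_n(m),$$

because $m^{-1/q}\le\sqrt{m/n}$ in this case. ∎

## C. Proof of Theorem 3

**Construction.** For integers $n\ge3$ and $1\le k\le n$, put

$$K=\lceil k\log^2n\rceil,\qquad M=\lceil e^K\rceil,\qquad\delta=\frac{(4K)^{-1/p}}{3\log n},\qquad\epsilon=\min\{(4K)^{-1/q},\sqrt{k/n}\}.$$

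Let $L$ have the Laplace density $\lambda(z)=e^{-|z|}/2$, and let $T$ be an independent fair Bernoulli variable. For $\iota\in\{0,1\}$, put $W=L+\iota\epsilon T$. Then

$$\varpi_\iota(z):=\mathbb P(T=1\mid W=z)=\frac{\lambda(z-\iota\epsilon)}{\lambda(z)+\lambda(z-\iota\epsilon)},\qquad|\varpi_\iota-\tfrac12|\le\epsilon/4.$$

Using disjoint sets of binary digits of $X$, construct independent copies $W_1^\iota(X),\dots,W_M^\iota(X)$ of $W$. Let $P_{\iota j}$ be the model with $f=\delta W_j^\iota$, $\pi=\varpi_\iota(W_j^\iota)$, and effect $\psi_\iota$, where

$$\psi_1=0,\qquad\psi_0=\delta\epsilon+t,\qquad t=\frac{\delta}{10\sqrt k}.$$

In the actual models, clip $f$ at $\pm(4K)^{-1/p}$. This changes the law of the sample by at most $n\mathbb P(|W|>3\log n)\le en^{-2}$ in total variation. We may therefore analyze the unclipped models.

Let the two classes contain all clipped outcome functions and all propensity scores obtained from all $(n,k,\iota,j)$. Fix an integer $l\ge1$. Functions with $4K>l$ are within $l^{-1/p}$ of zero, or within $l^{-1/q}$ of $1/2$, respectively. Functions with $4K\le l$ exist only if $l\ge8$. Their number is at most

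$$(l/4)\,e^{\sqrt{l/4}}\cdot2(e^{l/4}+1)\le e^l-1.$$

Assumptions 2 and 3 thus hold with $A=1$ and $c_0=1/4$.

Now fix $k\ge m$. Since $\delta\le m^{-1/p}$, we have $H(\delta)^2\le2k/n$.

**Without covariates, the hypotheses are close.** Under both hypotheses, $T$ is a fair Bernoulli variable. Given $T$, the outcome has the law of $U+\delta L+\delta\epsilon T$ when $\iota=1$. When $\iota=0$, it is shifted further by $tT$.

Let $u_\pm$ be the densities of $U\pm\delta|L|$. The density of $U+\delta L$ is $\bar u=(u_++u_-)/2$, and $\bar u'=(u_--u_+)/(2\delta)$. Convexity of $\mathsf h^2$ and subadditivity of $H$ give

$$\int\frac{\bar u'^2}{\bar u}\le\frac{\mathsf h^2(u_+,u_-)}{\delta^2}\le\frac{\mathbb EH(2\delta|L|)^2}{\delta^2}\le\frac{13H(\delta)^2}{\delta^2}.$$

A shift by $t$ has squared Hellinger distance at most $t^2/4$ times the Fisher information. The two laws of $(T,Y)$ therefore satisfy $\mathsf h^2\le13/(400n)$. Their $n$-fold products are within $1/5$ in total variation.

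**One feature carries little information.** Fix $\iota$. Let $\ell$ be the density of $(W_j^\iota,T,Y)$ under $P_{\iota j}$ with respect to $Q$, the product of the laws of $W_j^\iota$ and $(T,Y)$. Given $W_j^\iota=z$, the variables $T$ and $Y-\psi_\iota T=\delta z+U$ are independent. If $W'$ is an independent copy of $W$, convexity gives

$$\mathbb E_Q(\sqrt\ell-1)^2\le C\epsilon^2+\mathbb EH(\delta|W-W'|)^2\le Ck/n.$$

We may assume $\beta\le1/2$. Under $P_{\iota j}$, we have $\ell\le2u(U)/\bar u(U+\delta L)$. By Cauchy–Schwarz,

$$\mathbb E_{\iota j}\,\ell^{\beta/2}\le2\Big(\int u^{1+\beta}\int\bar u^{1-\beta}\Big)^{1/2}\le C.$$

Here $\bar u^{1-\beta}\le\bar u+\sqrt{\bar u}$, and $\int\sqrt{\bar u}$ is bounded in terms of the second moment.

Use the elementary inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$, and split at $\ell=n^{4/\beta}$. Above this value, $(1+\log\ell)(\sqrt\ell-1)^2\le C\ell^{1+\beta/2}/n$. Hence

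$$\mathbb E_{\iota j}\log\ell\le Ck\log n/n. \tag{20}$$

**The covariates do not help.** This step is the soft-covering argument of information theory (Han and Verdú, 1993). Let $Q_\iota$ be the law of a sample in which the covariates are independent of the pairs $(T_i,Y_i)$, with the same marginals as under $P_{\iota j}$. The likelihood ratio of $P_{\iota j}^{\otimes n}$ to $Q_\iota$ is

$$L_j=\prod_i\ell(W_j^\iota(X_i),T_i,Y_i).$$

The negative part of $\log L_j$ has expectation at most one under $P_{\iota j}^{\otimes n}$. Markov's inequality and (20) therefore give $P_{\iota j}^{\otimes n}(L_j>e^{K/2})\le C/\log n$.

Under $Q_\iota$, given the pairs $(T_i,Y_i)$, the $L_j$ are independent with mean one. The truncated variables $L_j1\{L_j\le e^{K/2}\}$ have conditional variance at most $e^{K/2}$. Thus

$$\mathbb E_{Q_\iota}\Big|\frac1M\sum_jL_j-1\Big|\le\sqrt{\frac{e^{K/2}}M}+\frac{2C}{\log n}\longrightarrow0,$$

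uniformly in $k$.

For large $n$, the two mixtures $M^{-1}\sum_jP_{\iota j}^{\otimes n}$ are consequently within $1/2$ in total variation, also after clipping. Le Cam's two-point inequality bounds the minimax risk below by

$$c(\psi_0-\psi_1)\ge c'(\log n)^{-C}\,k^{-1/p}\Big(k^{-1/2}+\min\{k^{-1/q},\sqrt{k/n}\}\Big).$$

Maximizing over $m\le k\le n$ proves the theorem. ∎

## D. Proof of the Corollary

(a) We use a threshold argument in the manner of Pensia et al. (2023). Let $u_0,u_1$ be translates of a log-concave density at distance at most $r$, and write $D=D(r)$. Their likelihood ratio is monotone. Hence, for $0<z<1$, the set $E_z=\{\sqrt{u_1}<(1-z)\sqrt{u_0}\}$ is a half-line up to a null set, and $z^2\int_{E_z}u_0\le D^2$. It follows that

$$\int(\sqrt{u_0}-\sqrt{u_1})_+^2=\int_0^12z\Big(\int_{E_z}u_0\Big)dz\le\int_0^12z\min(1,D^2/z^2)\,dz=D^2\log(e/D^2).$$

Exchanging $u_0$ and $u_1$ gives $H(r)^2\le2D(r)^2\log(e/D(r)^2)$.

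By maximality of $m_n$, the integer $m'=\min\{n,\lceil(m_n+1)\log(en)\rceil\}$ satisfies $nH(m'^{-1/p})^2\le2m'$. Log-concave densities are bounded and have finite variance, so Theorem 3 applies at $m'$. Theorem 2 applies at $m_n$. By (11), the two bounds agree up to logarithms.

(b) Theorems 2 and 3 both apply at suitable integers $m\asymp n^{p/(\kappa+p)}$. The first term in (5) then has exponent $(1+p/2)/(\kappa+p)$.

If $q\kappa\le2p$, then $m\gtrsim n^{q/(q+2)}$. The maximum in (5) is of order $m^{-1/p-1/q}$, which has exponent $(1+p/q)/(\kappa+p)$.

If $q\kappa>2p$, the function being maximized is a power of $k$ between $m$ and $n^{q/(q+2)}$, and it decreases afterwards. The two endpoints have exponents $(2+\kappa)/(2(\kappa+p))$ and $(1+q/p)/(2+q)$. Taking the smallest exponent in each case gives $\rho$.

It remains to verify the indices in Section 5. If $I<\infty$, the density is bounded, $H(r)\le r\sqrt I/2$, and subadditivity gives $D(r)\ge rD(1)/2$ for $r\le1$. For a uniform law, $D(r)^2$ and $H(r)^2$ are both proportional to $r$ for small $r$. For a gamma law with shape $\kappa<2$,

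$$cr^\kappa\le F(r)\le D(r)^2\le H(r)^2\le\sup_{0<t\le r}\Big\{2F(2t)+t^2\int_t^\infty\big((\sqrt u)'\big)^2\Big\}\le Cr^\kappa.\qquad∎$$
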